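# Posterior Sampling Misjudges Its Own Cost: A √S Separation in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling algorithms for constrained Markov decision processes (CMDPs) use one sampled model twice: to choose a policy, and to predict what that policy will cost. We ask whether the prediction is as good as the choice, and show that it is not. Consider $S$ states, $A$ actions, horizon $H$ and a large number $K$ of episodes. The regret in the objective being optimized is $\tilde O(H\sqrt{SAK})$, but the cumulative error in the predicted cost is $\tilde\Theta(HS\sqrt{AK})$ in the worst case over priors. As a result, both the Safe PSRL algorithm and the algorithm that solves each sampled CMDP exactly can suffer $\Omega(HS\sqrt{AK})$ Bayesian regret, however their pessimism is chosen. The loss is avoidable. If the dual variable tracks the cost actually incurred, posterior sampling achieves $\tilde O(H^2\sqrt{SAK}/\gamma)$ regret and bounded constraint violation for every prior with feasibility margin $\gamma$. We also show that the extra $\sqrt S$ in the prediction error does not occur under independent Dirichlet priors with parameters of constant order.

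## 1 Introduction

A constrained Markov decision process (Altman, 1999) describes an agent that maximizes expected reward while keeping an expected cost below a threshold. When the transition probability is unknown, the agent must learn both which policies are rewarding and which are affordable. Its performance is measured by its reward regret and its cumulative constraint violation.

Posterior sampling for reinforcement learning (PSRL) is a simple approach to such problems. In each episode the agent draws a model from its posterior and plans as though that model were true. Without constraints, this attains the minimax rate (Goo and Hong, 2026).

With a constraint, the sample is given a second job. The Safe PSRL algorithm of Kalagarla, Jain and Nuzzo (2023) optimizes a Lagrangian in the sampled model. It then updates the dual variable using the cost of the chosen policy *in the same model*. A pessimism term $\epsilon_k$ covers the error of this prediction. Their Lemma 2 bounds the error by a restatement of the PSRL regret bound, and their Remark 2 proposes substituting a sharper regret bound under Dirichlet priors.

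This suggests a question: does posterior sampling predict the cost of its own policy as accurately as it optimizes? Analyses based on $\ell_1$ confidence sets give the same bound for both quantities. We show that the two differ polynomially. Errors in predicted reward and predicted cost can cancel in the Lagrangian, so that planning is almost perfect while the dual variable is systematically misled.

Our contributions are the following.

(i) We construct a prior on which Safe PSRL has regret $\Omega(HS\sqrt{AK})$ for every pessimism schedule. On a second prior, total pessimism of this order is necessary to keep the violation small. The same holds if the sampled CMDP is solved exactly.

(ii) We determine the worst-case prediction error up to logarithmic factors in $H$, $S$, $A$ and $K$. For independent Dirichlet priors, we prove the smaller bound that the proposal of Kalagarla et al. requires.

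(iii) We give a variant, Metered PSRL, that has bounded violation and improves the leading term in the regret bound of Safe PSRL by a factor $\sqrt{SH}$, for every prior in their class.

## 2 Related Work

Osband, Russo and Van Roy (2013) proved a Bayesian regret bound for PSRL that is linear in $S$. Osband and Van Roy (2017) gave a $\sqrt S$ bound for independent Dirichlet priors, and Goo and Hong (2026) established minimax optimality. These results concern the reward that the planner optimizes. Our Lemma 2 is a result of this type. We prove it because we need a reward that changes with the history, and we claim no novelty for its fixed-reward case.

For CMDPs, the posterior sampling bounds of Kalagarla et al. (2023) are linear in $S$. So are those of Agarwal et al. (2022) and Provodin et al. (2024), who solve the sampled CMDP in the average-reward setting. Provodin et al. note that the gap to the lower bound is open. We show that, for the episodic form of this method, the gap in $S$ cannot be closed by a better analysis.

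Optimistic algorithms with bounded or zero violation were given by T. Liu et al. (2021) and Bura et al. (2022). C. Liu, Li and Yang (2026) obtain $\sqrt S$ dependence with an optimistic method for stage-dependent transitions. They identify the dependence between a constrained policy and the estimated model as an obstacle to analysis. Our lower bound shows that, for posterior sampling, dependence between the policy and the model causes an actual loss.

Bias from selecting and evaluating with the same estimate is familiar as the optimizer's curse (Smith and Winkler, 2006; van Hasselt, 2010). Our hard instance borrows its perturbed uniform transitions from the reward-free lower bound of Jin et al. (2020). In our setting, however, the reward and cost are fixed and known, and other algorithms avoid the loss.

We also use an information inequality in the style of Russo and Zou (2016), variance arguments from Azar et al. (2017) and Zanette and Brunskill (2019), and the idea of max-information (Dwork et al., 2015). Dual updates with observed costs (Agrawal and Devanur, 2016), pessimistic tightening (X. Liu et al., 2021) and the use of a bounded multiplier to control violation (Efroni et al., 2020) are standard.

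## 3 Preliminaries

### 3.1 Notation

The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms. We put $\ell_k=\log(4SAHk)$ and $\ell=\ell_K$. For a distribution $q$ and a vector $f$, the mean and variance of $f$ under $q$ are $q\cdot f$ and $\mathrm{Var}_q(f)$.

### 3.2 Finite-Horizon Constrained MDPs

There are $S$ states and $A$ actions. Each episode starts at $s_1$ and consists of $H$ observed transitions. The transition probability $p$ is stationary, with row $p_x$ at the pair $x=(s,a)$. Rewards $r_h(x)$ and costs $c_h(x)$ are known and lie in $[0,1]$.

For a randomized Markov policy $\pi$, let $V^\pi(f,p)$ be the expected sum of $f$ over an episode. Given a threshold $\tau\in(0,H]$, the optimal value is
$$
\mathrm{OPT}(p)=\max\{V^\pi(r,p):V^\pi(c,p)\le\tau\}.
$$

## 4 The Learning Problem

We use the setting of Kalagarla et al. (2023). The transition probability is drawn from a known prior.

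**Assumption 1.** There is a known $c_0<\tau$ such that every model in the support of the prior has a policy of expected cost at most $c_0$.

Write $\gamma=\tau-c_0$ and $\kappa=H/\gamma\ge1$. The reward regret and constraint violation are
$$
\mathfrak{BR}(K;r)=\sum_{k=1}^K\mathbb E\big[\mathrm{OPT}(p)-V^{\pi_k}(r,p)\big],\qquad
\mathfrak{BR}(K;c)=\sum_{k=1}^K\mathbb E\big[V^{\pi_k}(c,p)-\tau\big].
$$

Let $\mathcal F_k$ contain all samples and trajectories before episode $k$. In that episode the agent draws $\hat p_k$ from the posterior. Thus $p$ and $\hat p_k$ are independent and identically distributed given $\mathcal F_k$. The *predicted cost* is $\hat c_k=V^{\pi_k}(c,\hat p_k)$.

A *priced PSRL algorithm* chooses an $\mathcal F_k$-measurable price $\lambda_k\ge0$. It computes $\pi_k$ by backward induction for the reward $r-\lambda_kc$ in $\hat p_k$, breaking ties toward the smallest action. Its *prediction error* and normalized *Lagrangian regret* are
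$$
\mathfrak E(K)=\sum_{k=1}^K\mathbb E\big|V^{\pi_k}(c,p)-\hat c_k\big|,
$$
$$
\mathfrak L(K)=\sum_{k=1}^K\mathbb E\,\frac{\max_\pi V^\pi(r-\lambda_kc,p)-V^{\pi_k}(r-\lambda_kc,p)}{1+\lambda_k}.
$$

Two existing methods enforce the constraint through $\hat c_k$. Each takes a deterministic pessimism schedule $\epsilon_k\ge0$, and we write $E_K=\sum_{k\le K}\epsilon_k$.

- **Safe PSRL** is priced PSRL with $\lambda_k=Q_k/\eta_k$, where $Q_1=0$, $Q_{k+1}=(Q_k+\hat c_k-\tau+\epsilon_k)_+$ and $\eta_k=\theta\sqrt k$. Kalagarla et al. take $\theta=\gamma H$.
- **LP-PSRL** plays any optimal policy of the sampled CMDP with threshold $\tau-\epsilon_k$. Here we require $\epsilon_k\le\gamma$.

## 5 The Metered PSRL Algorithm and Main Results

Metered PSRL uses the sample only for planning. Its price responds to the cost of the observed trajectory. Like Safe PSRL, it needs one sample and one backward induction per episode, and no safe policy. Below, $C_1$ is an absolute constant fixed in Section 6.3.

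> **Algorithm 1: Metered PSRL**
>
> Set $\lambda_1=0$. For $k=1,2,\dots$:
> 1. Set $\epsilon_k=\min\{\gamma,\ C_1H\ell_k\sqrt{SA/k}\}$.
> 2. Draw $\hat p_k$ from the posterior. Compute $\pi_k$ by backward induction for $r-\lambda_kc$ in $\hat p_k$.
> 3. Execute $\pi_k$, visiting the pairs $x_{k,1},\dots,x_{k,H}$. Record $\tilde c_k=\sum_hc_h(x_{k,h})$ and update the posterior.
> 4. Let $\lambda_{k+1}$ be the projection of $\lambda_k+\frac{3}{\gamma\sqrt k}(\tilde c_k-\tau+\epsilon_k)$ onto $[0,3\kappa]$.

Our first theorem shows what is lost by relying on the predicted cost.

**Theorem 1.** *Let $a_0=1/12000$. There is an absolute constant $C_0$ such that the following holds whenever*
$$
S\ge C_0,\qquad 2\le A\le e^{S/C_0},\qquad H\ge C_0\log S,\qquad K\ge S^2A.
$$
*There are two learning problems $\mathcal P_+$ and $\mathcal P_-$ satisfying Assumption 1, with $c_0=0$ and $\kappa\le6$, such that for every pessimism schedule*
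$$
\mathfrak{BR}(K;r)\ge a_0HS\sqrt{AK}\quad\text{on }\mathcal P_+,
$$
$$
\mathfrak{BR}(K;c)\ge a_0HS\sqrt{AK}-2E_K\quad\text{on }\mathcal P_-.
$$
*These bounds hold for LP-PSRL, and for Safe PSRL with any $\theta\in[46H,\ a_0HS\sqrt A]$. On $\mathcal P_-$, Safe PSRL with such a $\theta$ and $\epsilon_k=0$ also has $\mathfrak E(K)\ge a_0HS\sqrt{AK}$.*

**Theorem 2.** *Every priced PSRL algorithm satisfies the following, with or without Assumption 1.*

*(a) For every prior,*
$$
\mathfrak E(K)\lesssim HS\sqrt{AK}\,\ell+HSA(S+H)\ell^2 .
$$
*(b) If the rows of $p$ have independent Dirichlet priors with all parameters in $[\alpha,1/\alpha]$, where $0<\alpha\le1$, then*
$$
\mathfrak E(K)\lesssim H^{3/2}\sqrt{SAK/\alpha}\,\ell+HSA(S+H/\alpha)\ell^2 .
$$

**Theorem 3.** *Under Assumption 1, for every prior and every $K$, Metered PSRL satisfies*
$$
\mathfrak{BR}(K;r)\lesssim\kappa\big(H\sqrt{SAK}\,\ell+HSA(S+H)\ell^2\big),
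$$
$$
\mathfrak{BR}(K;c)\lesssim HSA(S+H+\kappa)\log^2(4SAH\kappa).
$$

**Remark 1.** (i) Theorem 1 includes the original choice $\theta=\gamma H$ whenever $H\le a_0S\sqrt A$. As usual for minimax lower bounds, the hard priors depend on $K$. Since $K$ may be arbitrarily large, the loss is in the leading term.

(ii) For $K\ge SA(S+H)^2$, Metered PSRL has regret $\tilde O(H\sqrt{SAK})$ on the same problems, which gives the $\sqrt S$ separation. When $\kappa=O(1)$, this matches the lower bound for unconstrained stationary MDPs (Jaksch et al., 2010; Domingues et al., 2021). In this range of $K$, Theorems 1 and 2(a) also match up to logarithms.

(iii) The regret bound of Kalagarla et al. is $\tilde O(H^{5/2}S\sqrt{AK}/\gamma)$. The leading term in Theorem 3 is $\tilde O(H^2\sqrt{SAK}/\gamma)$.

(iv) Theorem 1 shows that a PSRL regret bound does not by itself bound the prediction error. Theorem 2(b) supplies the separate estimate needed for Remark 2 of Kalagarla et al. It covers the prior in their experiments, where $\alpha=0.1$.

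## 6 Regret Analysis

### 6.1 Lower Bound Analysis

In the hard problems, the agent selects a route to a random state and then decides whether to spend. At price $1/2$ this decision is almost tied. The prior correlates the direction of each tie-break with the transition probabilities of one route. A sampled model therefore predicts a spending rate that no true route delivers. The tie-breaks are too small to be learned directly.

**Construction.** Let $n$ be the largest power of two with $4n+3\le S$. Define
$$
M=nA,\quad L=H-2-\log_2n,\quad \beta=\frac16\sqrt{\frac{nM}K},\quad \delta=\frac1{32\sqrt K},\quad g_0=\frac{1+\beta}2,\quad B=\beta LK.
$$
For $C_0$ large enough,
$$
n\ge S/10,\quad L\ge H/2,\quad \beta\le1/3,\quad \log M\le n/36,\quad B\ge HS\sqrt{AK}/120. \tag{1}
$$

The unknown parameter $(\sigma,I)$ is uniform on $\{\pm1\}^{M\times n}\times\{1,\dots,M\}$. We write $\sigma_i$ for row $i$ of $\sigma$. An episode proceeds as follows.

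1. From $s_1$ the agent descends a deterministic binary tree with $n$ leaves. Action 1 moves left and the other actions move right. We call the $M$ leaf–action pairs *routes*.
2. Route $i$ leads to the *middle state* $(j,z)\in\{1,\dots,n\}\times\{\pm1\}$ with probability $(1+\beta z\sigma_{ij})/(2n)$.
3. At a middle state, action $A$ is called *special*. The next state is $(\mathsf R,\mathsf C)\in\{0,1\}^2$. In $\mathcal P_+$, $\mathsf C=1$ exactly when the action is special. In $\mathcal P_-$, $\mathsf C=1$ exactly when it is not. In both problems,
$$
\Pr(\mathsf R=1)=\tfrac14+\tfrac12\mathsf C+\delta z\sigma_{Ij}\mathbf 1\{\text{special}\}.
$$
4. The state $(\mathsf R,\mathsf C)$ is absorbing. It gives reward $\mathsf R$ and cost $\mathsf C$ in each of the remaining $L$ steps.

All other rewards and costs are zero, and any remaining states are unreachable. Set $\tau=Lg_0$ in $\mathcal P_+$ and $\tau=L(1-g_0)$ in $\mathcal P_-$. Then $L/3\le\tau\le2L/3$. A zero-cost policy exists, so we may take $c_0=0$, and $\kappa\le6$.

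Call $(j,z)$ *good* if $z=\sigma_{Ij}$. For a given policy and model, let $g$ be the probability of taking the special action at a good state. Let $b$ be the probability of taking it at any other middle state. Then $g\le g_0$, and route $I$ attains $(g,b)=(g_0,0)$. Moreover,
$$
V^\pi(c,p)=\begin{cases}L(g+b)&\text{in }\mathcal P_+,\\ L(1-g-b)&\text{in }\mathcal P_-,\end{cases}
\qquad
V^\pi(r,p)=\frac L4+\frac{V^\pi(c,p)}2+\delta L(g-b). \tag{2}
$$
Hence $\mathrm{OPT}(p)=L/4+\tau/2+\delta Lg_0$, and every policy satisfies
$$
\mathrm{OPT}(p)-V^\pi(r,p)\ge\tfrac12\big(\tau-V^\pi(c,p)\big). \tag{3}
$$

Let $\mathcal G_k$ be the set of states that are good in $\hat p_k$. The sample has a route that reaches $\mathcal G_k$ with probability $g_0$. Let $u_k$ be the largest *true* probability of reaching $\mathcal G_k$, over all routes.

**Lemma 1.** *For either algorithm, on either problem, $\mathbb Eu_k\le g_0-\beta/4$ for all $k\le K$.*

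*Proof.* Generate $\hat p_k$ from a posterior draw $(\hat\sigma,\hat I)$ of the parameter. Then
$$
u_k=\frac12+\frac\beta{2n}\max_i\langle\sigma_i,\hat\sigma_{\hat I}\rangle .
$$
The true and sampled parameters are exchangeable. It therefore suffices to show that $X=\frac1n\max_i\langle\hat\sigma_i,\sigma_I\rangle$ has mean at most $1/2$.

Let $\mathbb P$ be the joint law of the parameter, samples and trajectories. Let $\mathbb P_0$ be their law when $\delta$ is replaced by $0$ in the environment, while the algorithm and its posterior formula stay unchanged. This is well defined because all these models allow the same trajectories. Only the transition out of the middle state changes, so the chain rule gives
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\tfrac{16}3K\delta^2=\tfrac1{192}.
$$
By Pinsker's inequality the total variation distance is at most $1/16$. Since $|X|\le1$, we get $\mathbb EX\le\mathbb E_0X+1/8$.

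Under $\mathbb P_0$, the index $I$ is independent of $(\sigma,\hat\sigma)$. Let $\iota_m$ be the mutual information between $\sigma_m$ and $\hat\sigma$ under $\mathbb P_0$. The rows of $\sigma$ are independent, so $\sum_m\iota_m$ is at most the information between $\sigma$ and the history. Given $\sigma$, each episode contributes at most $\beta^2$ to the divergence from the environment with $\beta=\delta=0$. Hence $\sum_m\iota_m\le K\beta^2$.

For fixed $\hat\sigma$ and a uniform sign vector $\zeta$, we have $\mathbb E\exp(s\max_i\langle\hat\sigma_i,\zeta\rangle)\le Me^{s^2n/2}$. The Donsker–Varadhan inequality therefore gives, for every $s>0$,
$$
s\,\mathbb E_0\max_i\langle\hat\sigma_i,\sigma_m\rangle\le\iota_m+\log M+s^2n/2 .
$$
Average over $m$, optimize over $s$, and use (1):
$$
\mathbb E_0X\le\sqrt{\frac{2K\beta^2}{nM}+\frac{2\log M}n}\le\frac13 .
$$
Thus $\mathbb EX\le1/3+1/8<1/2$. ∎

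**Proof of Theorem 1 for LP-PSRL.** In $\mathcal P_+$, formula (2) shows that every optimum of the sampled problem has $(g,b)=(g_0-\epsilon_k/L,\,0)$ in the sample. Every middle state has positive probability under every route, so the policy takes the special action only in $\mathcal G_k$. Its true cost is at most $Lu_k$, whose mean is at most $\tau-\beta L/4$. By (3), $\mathfrak{BR}(K;r)\ge B/8$.

In $\mathcal P_-$, the sampled problem minimizes $(\frac12+\delta)(g+b)-2\delta g$ subject to $g+b\ge g_0+\epsilon_k/L$. Every optimum has $(g,b)=(g_0,\epsilon_k/L)$. The true and sampled probabilities of a middle state differ by a factor at most $(1+\beta)/(1-\beta)\le2$. The true probability of the special action is thus at most $u_k+2\epsilon_k/L$. Lemma 1 gives $\mathfrak{BR}(K;c)\ge B/4-2E_K$. Both claims follow from (1). ∎

**Proof of Theorem 1 for Safe PSRL.** Put $v_k=\pm(\frac12-\lambda_k)$ in $\mathcal P_\pm$. In the sample, the advantage of the special action is $L(v_k+\delta)$ on $\mathcal G_k$ and $L(v_k-\delta)$ at the other middle states. Ties are broken against this action.

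Call episode $k$ *selective* if $-\delta<v_k\le\delta$. The policy then takes the special action exactly on $\mathcal G_k$. These states have strictly larger value than the other middle states, so the chosen route reaches them with sampled probability $g_0$. Thus $\hat c_k=\tau$. By Lemma 1, the expected true cost is
$$
\text{at most }\tau-\beta L/4\ \text{ in }\mathcal P_+,\qquad \text{at least }\tau+\beta L/4\ \text{ in }\mathcal P_-. \tag{4}
$$
In any other episode the special action is taken always or never, and the true cost equals $\hat c_k$. In that case either $\hat c_k=L$ and $\lambda_k\le\frac12-\delta$, or $\hat c_k=0$ and $\lambda_k\ge\frac12+\delta$.

In all cases $\hat c_k$ is a function of $\lambda_k$ alone. The sequences $Q_k$ and $\hat c_k$ are therefore deterministic, so no conditioning is hidden in (4). It remains to count the episodes of each kind.

If $\hat c_k=0$, then $Q_k\ge\eta_k/2\ge\tau$. So the truncation in the update of $Q_k$ is never active, and
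$$
D_m:=\sum_{k\le m}(\hat c_k-\tau)=Q_{m+1}-E_m .
$$
It follows that
$$
-E_K\le D_m\le\eta_K\qquad(0\le m\le K). \tag{5}
$$
For the upper bound, take the last $k\le m$ with $\hat c_k=L$. Then $D_m\le Q_k+L\le\eta_k/2+L\le\eta_K$. If there is no such $k$, then $D_m\le0$.

Let $k_0=\lceil K/2\rceil$ and $J=\{k_0,\dots,K\}$. Since $\theta\ge46H$, we have $\delta\eta_k\ge L$ on $J$. Let $n_L$ and $n_0$ count the episodes in $J$ with predicted cost $L$ and $0$. For $\Psi_k=(\eta_k/2-Q_k)_+$ and $k\in J$, we claim that
$$
\Psi_{k+1}\le\Psi_k-\tfrac L3\mathbf 1\{\hat c_k=L\}+\tfrac12(\eta_{k+1}-\eta_k).
$$
There are three cases.

- If $\hat c_k=L$, then $\Psi_k\ge L$ and $Q_{k+1}\ge Q_k+L/3$.
- If $\hat c_k=\tau$, then $Q_{k+1}\ge Q_k$.
- If $\hat c_k=0$, then $Q_k\ge\eta_k/2+L$, so $Q_{k+1}\ge\eta_k/2$.

Each case gives the claim. Summing it over $J$ yields
$$
n_LL\le\tfrac32\eta_{K+1}\le3\eta_K. \tag{6}
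$$
Also, $n_L(L-\tau)-n_0\tau=D_K-D_{k_0-1}\ge-E_K-\eta_K$ by (5). Hence $n_0L\le12\eta_K+3E_K$. The number $T$ of selective episodes therefore satisfies
$$
LT\ge LK/2-15\eta_K-3E_K. \tag{7}
$$
By (1) and the upper bound on $\theta$, we have $\eta_K\le B/100$.

Consider $\mathcal P_+$. By (3), (4) and (5), the episodes before $k_0$ contribute regret at least $-\eta_K/2$. An episode in $J$ contributes at least $-L/2$ if $\hat c_k=L$, and at least $\beta L/8$ otherwise. By (6),
$$
\mathfrak{BR}(K;r)\ge B/16-3\eta_K\ge B/32 .
$$
In $\mathcal P_-$, equations (4), (5) and (7) give
$$
\mathfrak{BR}(K;c)\ge D_K+\beta LT/4\ge B/8-2\eta_K-2E_K\ge B/32-2E_K .
$$
When $E_K=0$, they also give $\mathfrak E(K)\ge\beta LT/4\ge B/32$. Finally, $B/32\ge a_0HS\sqrt{AK}$. ∎

### 6.2 Prediction Error Analysis

We prove Theorem 2 together with the following bound for the optimized objective.

**Lemma 2.** *For every prior, every priced PSRL algorithm has*
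$$
\mathfrak L(K)\lesssim H\sqrt{SAK}\,\ell+HSA(S+H)\ell^2.
$$

Put $f^w=(1-w)r+w(1-c)$ and $w_k=\lambda_k/(1+\lambda_k)$. In the model $\hat p_k$, the policy $\pi_k$ is optimal for $f^{w_k}$ from every state and step.

For Theorem 2 take $f_k=c$, and for Lemma 2 take $f_k=f^{w_k}$. Let $V_{k,h}$ and $\hat V_{k,h}$ be the value functions of $\pi_k$ for $f_k$ under $p$ and $\hat p_k$. Define
$$
e_{k,h}(x)=(\hat p_{k,x}-p_x)\cdot\hat V_{k,h+1},\qquad Y=\mathbb E\sum_{k,h}|e_{k,h}(x_{k,h})| .
$$
Write $\mathrm{Var}_x=\mathrm{Var}_{p_x}$. In sums over $(k,h)$, the pair $x$ means $x_{k,h}$. Let $N_k(x)$ be the number of visits to $x$ before episode $k$.

**Variance bounds.** Fix a model and a deterministic policy. Suppose that $|F_h|\le H$, $F_{H+1}=0$ and $F_h(s)=\phi_h(s)+p_{s,\pi_h(s)}\cdot F_{h+1}$. Along an episode,
$$
\begin{aligned}
\mathbb E\sum_h\mathrm{Var}_{x_h}(F_{h+1})
&=\mathbb E\sum_h\big[F_{h+1}(s_{h+1})^2-(F_h-\phi_h)(s_h)^2\big]\\
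&\le\mathbb E\sum_h\big[F_h^2-(F_h-\phi_h)^2\big](s_h)\le2H\,\mathbb E\sum_h|\phi_h(s_h)|.
\end{aligned}\tag{8}
$$
Apply this conditionally on $(p,\mathcal F_k,\hat p_k)$. For $F=V_k$ the increment $\phi$ is $f_k$, and for $F=\hat V_k-V_k$ it is $e_{k,h}$. We obtain
$$
\mathbb E\sum_{k,h}\mathrm{Var}_x(V_{k,h+1})\le2H^2K,\qquad
\mathbb E\sum_{k,h}\mathrm{Var}_x(\hat V_{k,h+1}-V_{k,h+1})\le2HY. \tag{9}
$$
Unrolling the second recursion also gives
$$
\sum_k\mathbb E|\hat V_{k,1}(s_1)-V_{k,1}(s_1)|\le Y. \tag{10}
$$

**Lemma 3.** *Let $1\le d_1\le d_2$, and let $W_{k,h}(x)\ge0$ satisfy $\mathbb E\sum_{k,h}W_{k,h}(x)\lesssim HY$. Suppose that for each $k$, outside an event of probability $O(1/K)$,*
$$
|e_{k,h}(x)|\lesssim\sqrt{\frac{d_1\ell\,\mathrm{Var}_x(V_{k,h+1})}N}+\sqrt{\frac{d_2\ell\,W_{k,h}(x)}N}+\frac{Hd_2\ell}N \tag{11}
$$
*for all $h$ and all $x$ with $N=N_k(x)\ge1$. Then*
$$
Y\lesssim H\sqrt{d_1SAK}\,\ell+HSA(d_2+H)\ell^2.
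$$

*Proof.* We always have $|e_{k,h}|\le H$. The exceptional events contribute $O(H^2)$ to $Y$. At most $2HSA$ visits have $N_k(x)<H$, and they contribute $O(H^2SA)$.

For the other visits, the $m$-th visit to $x$ has $m\le2N_k(x)$. The sum of $1/N_k(x)$ over these visits is therefore $O(SA\ell)$. Cauchy–Schwarz and (9) give
$$
Y\lesssim H^2SA+H\ell\sqrt{d_1SAK}+\ell\sqrt{d_2SAHY}+Hd_2SA\ell^2 .
$$
Solving for $Y$ proves the lemma. ∎

**Comparing distributions.** Let $\Delta(q,q')=\sum_y(\sqrt{q_y}-\sqrt{q'_y})^2$, and suppose that $|f|\le H$. Center $f$ at $q\cdot f$ and use $q'-q=2\sqrt q(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2$. With $\Delta=\Delta(q,q')$, this gives
$$
|(q'-q)\cdot f|\le2\sqrt{\Delta\,\mathrm{Var}_q(f)}+2H\Delta,\qquad
\mathrm{Var}_{q'}(f)\le2\mathrm{Var}_q(f)+8H^2\Delta. \tag{12}
$$
Separating the cases $q_y\ge\ell/N$ and $q_y<\ell/N$ also shows that
$$
|q'_y-q_y|\lesssim\sqrt{q_y\ell/N}+\ell/N\ \text{ for all }y
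\quad\Longrightarrow\quad\Delta(q,q')\lesssim S\ell/N. \tag{13}
$$

**Confidence sets.** Let $\bar p_x$ be the empirical row before episode $k$. Let $U_h^{w,q}$ be the unconstrained optimal value function for $f^w$ in a model $q$. Define $\mathcal C_k$ as the set of models $q$ such that, whenever $N=N_k(x)\ge1$,
$$
|q_x(y)-\bar p_x(y)|\le C\sqrt{q_x(y)\ell/N}+C\ell/N\qquad\text{for all }y,
$$
$$
|(q_x-\bar p_x)\cdot U_h^{w,q}|\le C\sqrt{\mathrm{Var}_{q_x}(U_h^{w,q})\,\ell/N}+CH\ell/N\qquad\text{for all }h\text{ and }w\in[0,1]. \tag{14}
$$

For a large enough absolute constant $C$, we have $\Pr(p\notin\mathcal C_k)\le1/K$. To see this, condition on $p$ and apply Bernstein's inequality to the first $N$ transitions from $x$. Take a union bound over $x,y,h$, over $N\le KH$, and over a grid of $w$ with mesh $1/(KH)$. The map $w\mapsto U_h^{w,p}$ is $H$-Lipschitz in the supremum norm. Rounding $w$ thus changes it by at most $1/K\le H/N$, which is absorbed in (14).

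The set $\mathcal C_k$ is determined by $\mathcal F_k$, so also $\Pr(\hat p_k\notin\mathcal C_k)\le1/K$. When both models lie in $\mathcal C_k$, (13) and the triangle inequality for $\sqrt\Delta$ show that any two of $p_x,\bar p_x,\hat p_{k,x}$ have $\Delta\lesssim S\ell/N$.

In the next three proofs we drop the indices $(k,h+1)$ from value functions.

**Proof of Theorem 2(a).** When $p,\hat p_k\in\mathcal C_k$, the first inequality in (12) gives (11) with $d_1=d_2=S$ and $W=\mathrm{Var}_x(\hat V-V)$. Apply (9), Lemma 3 and (10). ∎

**Proof of Lemma 2.** Put $U=U^{w_k,p}$, and note that $\hat V=U^{w_k,\hat p_k}$. Since $w_k$ is $\mathcal F_k$-measurable, these functions have the same law. Hence $\mathfrak L(K)\le Y$ by (10).

Apply (8) to $U-V$. Its increments are the nonnegative optimality gaps of the actions of $\pi_k$, and their expected total over all episodes is $\mathfrak L(K)$. Together with (9), this shows that
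$$
W=\mathrm{Var}_x(\hat V-V)+\mathrm{Var}_x(U-V)
$$
satisfies $\mathbb E\sum_{k,h}W\le4HY$.

Suppose that $p,\hat p_k\in\mathcal C_k$, and decompose
$$
e_{k,h}(x)=(\hat p_{k,x}-\bar p_x)\cdot\hat V+(\bar p_x-p_x)\cdot U+(\bar p_x-p_x)\cdot(\hat V-U).
$$
Bound the first two terms by (14), using (12) to replace the variance under $\hat p_{k,x}$ by the variance under $p_x$. Bound the third term by (12). This yields
$$
|e_{k,h}(x)|\lesssim\sqrt{\frac{\ell\,(\mathrm{Var}_x(\hat V)+\mathrm{Var}_x(U))}N}+\sqrt{\frac{S\ell\,\mathrm{Var}_x(\hat V-U)}N}+\frac{HS\ell}N .
$$
Both $\mathrm{Var}_x(\hat V)$ and $\mathrm{Var}_x(U)$ are at most $2\mathrm{Var}_x(V)+2W$, and $\mathrm{Var}_x(\hat V-U)\le2W$. So (11) holds with $d_1=1$ and $d_2=S$. Lemma 3 completes the proof. ∎

This argument controls $U-V$ through optimality gaps. It has no counterpart for the cost, because nearly tied actions can have very different costs. For Dirichlet priors we use another fact: backward induction reads each sampled row through only $O(H)$ inner products.

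**Lemma 4.** *Let $G\in\mathbb R^S$ have independent $\mathrm{Gamma}(\nu_y,1)$ coordinates with $\nu_y\ge\alpha$, where $0<\alpha\le1$. Put $\nu=\sum_y\nu_y$ and $q_y=\nu_y/\nu$.*

*(a) For fixed $f\in[0,H]^S$ and $t>0$, with probability at least $1-2e^{-t}$,*
$$
|\langle G,f-q\cdot f\rangle|\le\sqrt{2\nu t\,\mathrm{Var}_q(f)}+Ht. \tag{15}
$$

*(b) Let $\Phi:\mathbb R^S\to[0,H]^S$ be computed measurably from $m$ adaptively chosen inner products with its argument. For $\xi\in(0,1)$, set*
$$
\rho=(\xi/S)^{1/\alpha},\qquad R=1+\nu/\xi,\qquad t=m\log(2R/\rho)+\log(2/\xi).
$$
*With probability at least $1-5\xi$, the vector $f=\Phi(G)$ satisfies (15) with $H$ added to the right side.*

The proof is in the Appendix.

**Proof of Theorem 2(b).** Given $\mathcal F_k$, all rows of $p$ and $\hat p_k$ are independent and Dirichlet. Fix $x$, and write $\hat p_{k,x}=G/\|G\|_1$ with $G$ as in Lemma 4. Then $q$ is the posterior mean of this row, and $N\le\nu\le S/\alpha+KH$.

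Set $\xi=1/(4S^2AHK)$. If $\nu<8\log(1/\xi)$, then $N\lesssim\ell$ and (11) is trivial. Otherwise, $\|G\|_1\ge\nu/2$ except with probability $e^{-\nu/8}\le\xi$.

Condition also on the other rows of $\hat p_k$. At each step, backward induction needs two means under $\hat p_{k,x}$: one of the next value function for $f^{w_k}$, and one of the next value function for $c$. Each mean is an inner product with $G$ divided by $\langle G,\mathbf 1\rangle$. Thus $\hat V$ is computed from at most $2H+1$ adaptive inner products. We extend this computation to all of $\mathbb R^S$ by clipping the ratios at step $h$ to $[0,H-h]$, and setting them to zero if the denominator vanishes.

Lemma 4(b) now applies with $t\lesssim H\ell/\alpha$, and gives
$$
|(\hat p_{k,x}-q)\cdot\hat V|\lesssim\sqrt{t\,\mathrm{Var}_q(\hat V)/N}+Ht/N .
$$
The true row is independent of $\hat V$ given $\mathcal F_k$. Representing it by its own Gamma vector, Lemma 4(a) gives the same bound for $|(p_x-q)\cdot\hat V|$.

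Next apply Lemma 4(a), with $H=1$ and $t=\log(2/\xi)$, to the indicator of each state. By (13), $\Delta(q,p_x)\lesssim S\ell/N$. By (12), $\mathrm{Var}_q(\hat V)\lesssim\mathrm{Var}_x(\hat V)+H^2S\ell/N$.

The total failure probability over all $x,h,y$ is $O(1/K)$. Hence (11) holds with $d_1=H/\alpha$, $d_2=S+H/\alpha$ and $W=\mathrm{Var}_x(\hat V-V)$. Apply (9), Lemma 3 and (10). ∎

### 6.3 Reward Regret and Constraint Violation of Metered PSRL

**Proof of Theorem 3.** Put $z_k=V^{\pi_k}(c,p)-\tau+\epsilon_k$ and $Z=\sum_{k\le K}z_k$.

Combine an optimal feasible policy for $p$ and a policy from Assumption 1, with weights $1-\epsilon_k/\gamma$ and $\epsilon_k/\gamma$. The combination has reward at least $\mathrm{OPT}(p)-\kappa\epsilon_k$ and cost at most $\tau-\epsilon_k$. Therefore
$$
\max_\pi V^\pi(r-\lambda_kc,p)\ge\mathrm{OPT}(p)-\kappa\epsilon_k-\lambda_k(\tau-\epsilon_k).
$$
Since $1+\lambda_k\le4\kappa$, summing gives
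$$
\mathfrak{BR}(K;r)+\mathbb E\sum_k\lambda_kz_k\le\kappa E_K+4\kappa\,\mathfrak L(K). \tag{16}
$$

Projected online gradient ascent on $[0,\Lambda]$, with gradients bounded by $H$ and nonincreasing steps $a_k$, has regret at most $\Lambda^2/(2a_K)+\frac{H^2}2\sum_ka_k$ (Zinkevich, 2003). Thus, on every sample path and for every $\lambda\in[0,3\kappa]$,
$$
\sum_k(\lambda-\lambda_k)(\tilde c_k-\tau+\epsilon_k)\le\tfrac92\kappa H\sqrt K .
$$
The differences $\tilde c_k-V^{\pi_k}(c,p)$ are bounded by $H$ and have mean zero given $(p,\mathcal F_k,\hat p_k)$. Their sum has expected absolute value at most $H\sqrt K$, and their $\lambda_k$-weighted sum has mean zero. Choosing $\lambda=3\kappa\mathbf 1\{Z>0\}$ gives
$$
3\kappa\,\mathbb EZ_+-\mathbb E\sum_k\lambda_kz_k\le8\kappa H\sqrt K .
$$
This is where the observed cost matters: the prediction error never enters. Adding (16),
$$
\mathfrak{BR}(K;r)+3\kappa\,\mathbb EZ_+\le\kappa\big(E_K+4\mathfrak L(K)+8H\sqrt K\big). \tag{17}
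$$
Since $E_K\le2C_1H\sqrt{SAK}\,\ell$, Lemma 2 proves the reward bound.

For the violation, linear programming duality (Altman, 1999) gives a multiplier $\lambda_p\ge0$ such that
$$
V^\pi(r,p)\le\mathrm{OPT}(p)+\lambda_p\big(V^\pi(c,p)-\tau\big)\qquad\text{for all }\pi .
$$
Substituting the policy from Assumption 1 shows that $\lambda_p\le\kappa$. Summing over the played policies shows that $\mathfrak{BR}(K;r)\ge-\kappa\,\mathbb EZ_+$. By (17),
$$
\mathfrak{BR}(K;c)=\mathbb EZ-E_K\le2\mathfrak L(K)+4H\sqrt K-E_K/2 .
$$

By Lemma 2, there is an absolute constant $C_2$, independent of $C_1$, such that $2\mathfrak L(K)+4H\sqrt K\le T_1+T_2$, where
$$
T_1=C_2H\sqrt{SAK}\,\ell,\qquad T_2=C_2HSA(S+H)\ell^2 .
$$
Choose $C_1=16C_2$. For $k\ge K/2$ we have $\ell_k\ge\ell/2$, so $E_K/2\ge\min\{\gamma K/4,\ 2T_1\}$. Consequently,
$$
\mathfrak{BR}(K;c)\le T_2+\max\{-T_1,\ T_1-\gamma K/4\}.
$$
The right side is negative once $K$ exceeds a fixed power of $4SAH\kappa$. For smaller $K$ we have $\ell\lesssim\log(4SAH\kappa)$, and
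$$
T_1-\gamma K/4\le T_1^2/(\gamma K)=C_2^2\,\kappa HSA\ell^2 .
$$
This proves the violation bound. ∎

## 7 Conclusions

A posterior sample can choose a nearly optimal policy and still misjudge its cost. Enforcing a constraint through that judgment loses a factor $\sqrt S$ in the worst case, and no pessimism schedule removes the loss. Updating the price with observed costs does remove it, for every prior with a feasibility margin.

Our lower bound uses correlated priors and, for Safe PSRL, the stated range of dual step sizes. We have not determined the best rate over all price rules that read only sampled values. We also do not know whether the factor $H^{3/2}$ in Theorem 2(b) is necessary.

## A Proofs

### A.1 Proof of Lemma 4

(a) Put $\bar f=f-q\cdot f$, so that $\sum_y\nu_y\bar f_y=0$ and $|\bar f_y|\le H$. For $|s|<1/H$,
$$
\log\mathbb Ee^{s\langle G,\bar f\rangle}=\sum_y\nu_y\big[-\log(1-s\bar f_y)-s\bar f_y\big]\le\frac{s^2\nu\,\mathrm{Var}_q(f)}{2(1-|s|H)} .
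$$
The Chernoff bound for this moment generating function is (15).

(b) Let $G'=G+\rho\zeta$, where $\zeta$ is an independent standard Gaussian vector. We first compare the laws of $G$ and $G'$.

A Gamma law of shape $a\ge\alpha$ gives mass at most $2s^\alpha$ to any interval of length $s$. This is trivial for $s\ge1$. For $s<1$ and $a\ge1$, the density is at most one. For $s<1$ and $a<1$, the mass is at most $s^a/\Gamma(a+1)\le2s^\alpha$.

The total variation distance between a unimodal density and its translate by $s$ is the largest mass of an interval of length $|s|$. Summing over coordinates,
$$
\mathrm{TV}(G,G')\le2S\rho^\alpha\,\mathbb E|\zeta_1|^\alpha\le2\xi .
$$
It therefore suffices to prove the claim for $G'$, with failure probability $3\xi$.

By Gram–Schmidt, we may assume that $m\le S$ and that the $m$ query vectors are orthonormal along every run. Redundant queries are omitted and dummy queries are added as needed. Reducing $m$ only decreases $t$. Let $\omega\in\mathbb R^m$ be the vector of answers on input $G'$, and let $f_\omega=\Phi(G')$ be the output determined by these answers.

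Given $G$ and the earlier answers, the next answer is Gaussian with variance $\rho^2$, because its query is orthogonal to the earlier ones. Hence the density of $\omega$ given $G$ is at most $\rho^{-m}$.

For fixed $o\in\mathbb R^m$, let $\mathcal B_o$ be the set of values of $G$ that violate (15) with $f=f_o$. By part (a),
$$
\Pr\big(\|\omega\|_\infty\le R,\ G\in\mathcal B_\omega\big)\le\rho^{-m}\int_{[-R,R]^m}\Pr(G\in\mathcal B_o)\,do\le2e^{-t}(2R/\rho)^m=\xi .
$$

By Markov's inequality, $\|G\|_1\le\nu/\xi$ and $\rho\|\zeta\|_1\le1$ both hold except with probability $2\xi$. On this event $\|\omega\|_\infty\le\|G'\|_1\le R$, and
$$
|\langle G'-G,\ f_\omega-q\cdot f_\omega\rangle|\le H .
$$
Thus, with probability at least $1-3\xi$, the pair $(G',\Phi(G'))$ satisfies (15) with $H$ added to the right side. ∎
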